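# Computing the Expected Same-Decision Probability by Pruning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold classifier that sees only some of its features may change its mind when it sees the rest. The expected same-decision probability is the chance that it does not. Choi, Darwiche and Van den Broeck showed how to compute this quantity in time linear in the size of a constrained sentential decision diagram. We give a short, self-contained proof of their theorem. Label each constrained node with the decision made there, and replace the nodes with one label by false. What remains is a circuit for the event that both classifiers make the other decision, so ordinary weighted model counting gives the answer. The argument also covers circuits in which a node has several constrained ancestors, a case the original algorithm leaves unspecified.

## 1 Introduction

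When observations are costly, it is useful to know whether they are likely to change a decision. The same-decision probability (SDP) answers this question for a decision already made [Choi *et al.*, 2012]. Its expectation (E-SDP) answers it for a decision that will be based on a chosen set of features, and so serves as a criterion for feature selection [Chen *et al.*, 2015].

Oztok *et al.* [2016] computed the SDP by compiling a Bayesian network into a constrained sentential decision diagram (SDD) and testing a threshold at its constrained nodes. Choi *et al.* [2017] extended this to the E-SDP. Their main theorem (Propositions 1 and 2) says that the E-SDP can be computed in time linear in the size of an SDD with two nested constraints. The proof uses seven lemmas, four of them quoted from Oztok *et al.* Its core is a pair of inductions that carry different thresholded sums through two layers of the circuit.

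We know of no later proof of this theorem, but several papers come close in subject. Choi and Van den Broeck [2018] split the agreement of two classifiers into a positive and a negative part, as we will, and call the 2017 algorithm to evaluate them. Kiesel *et al.* [2022] sketch a proof for two-level counting problems that follows a subcircuit down to a node representing the conditioned theory. Wang *et al.* [2024] correct the hypotheses of that result and obtain linear-time SDP from general rules for composing circuit operations; their table of results does not include the E-SDP. In work on marginal MAP, Choi *et al.* [2022] observe that pruning a circuit affects only the instantiations whose subcircuits use the pruned part. We borrow this observation, the split by decision, and the threshold test of Oztok *et al.*

Our first contribution is a proof that combines these ideas to remove both of the central inductions. We never need a formula for a partial E-SDP at an inner node. We only ask which instantiations satisfy a pruned circuit, and one path per instantiation settles that. Every fact about SDDs that we use is proved below.

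Our second contribution concerns shared nodes. The original algorithm compares a node with its constrained ancestor, but a circuit node can have several, and they can disagree. Our proof holds for every constrained SDD. It also verifies the original algorithm whenever its comparison is unambiguous, and an example shows that this proviso is needed.

## 2 Expected Same-Decision Probability

A bold capital such as $\mathbf X$ is a set of variables, and $\mathbf x$ is an instantiation of it. Juxtaposition stands for union or conjunction. The bracket $[\cdot]$ is 1 on true statements and 0 on false ones.

### 2.1 Motivation and Intuition

Suppose a device works ($D$) exactly when its two parts $X$ and $Y$ work, and each part works independently with probability $1/2$. An inspector accepts the device if it works with probability at least $0.4$.

After testing only $Y$, she accepts exactly when $Y$ works. After testing both parts, she accepts exactly when both work. The two procedures can agree in two ways: both accept, with probability $1/4$, or both reject, with probability $1/2$. The E-SDP is therefore $3/4$.

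We will do the same calculation in general. Circuits for "both accept" and "both reject" turn out to be already present inside the circuit for the network.

### 2.2 Problem Statement

Fix a value $d$ of the decision variable, a threshold $T$, and evidence $\mathbf e$ with $\Pr(\mathbf e)>0$. Let $\mathbf X$ and $\mathbf Y$ be disjoint sets of features, that is, of variables other than the decision and evidence variables. When $\Pr(\mathbf{ue})>0$, the decision after observing $\mathbf u$ is

$$C(\mathbf u)=[\Pr(d\mid \mathbf{ue})\ge T].$$

**Definition 1.** *The* expected same-decision probability *is*

$$\mathrm{SDP}_{d,T}(\mathbf X\mid \mathbf Y,\mathbf e)=\sum_{\mathbf{xy}}[C(\mathbf y)=C(\mathbf{xy})]\cdot\Pr(\mathbf{xy}\mid \mathbf e),$$

*where terms of probability zero are omitted.*

The task is to evaluate this sum in time linear in the size of a circuit for $\Pr$. As in the original theorem, arithmetic operations have unit cost.

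## 3 The Circuit Representation

### 3.1 Weighted Model Counting

Give each literal a nonnegative weight, and let $w(\mathbf v)$ be the product of the weights of the literals in $\mathbf v$. For a sentence $\alpha$ over variables $\mathbf V$ and a conjunction of literals $\mathbf f$, let $\phi_\alpha(\mathbf f)$ be the total weight of the models of $\alpha$ that satisfy $\mathbf f$. Literals of $\mathbf f$ on variables outside $\mathbf V$ are ignored.

A sentence $S$ over variables $\mathbf Z$ defines a distribution in which each model $\mathbf z$ has probability proportional to $w(\mathbf z)$ and all other instantiations have probability zero. Bayesian networks can be encoded in this form [Chavira and Darwiche, 2008], with each network variable identified with its indicator variables. We take such an encoding as the input, and write $\Pr$ for its distribution.

### 3.2 Sentential Decision Diagrams

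**Vtrees and nodes** A *vtree* is a full binary tree whose leaves are the variables $\mathbf Z$. An SDD [Darwiche, 2011] is a rooted acyclic circuit in which each node is *normalized for* a vtree node $v$ and is read as a sentence over the variables under $v$. The root of the SDD is normalized for the root of the vtree.

If $v$ is a leaf, the node is a *terminal*: a literal, $\top$ or $\bot$. Otherwise it is a *decomposition*

$$\alpha=(p_1\wedge s_1)\vee\dots\vee(p_n\wedge s_n).$$

The *primes* $p_i$ are normalized for the left child of $v$, and the *subs* $s_i$ for the right child. Each instantiation of the left variables satisfies exactly one prime. We also allow the terminal $\bot$ at any vtree node. Nodes may have several parents, and size counts nodes and wires.

**Counting** Each model of a decomposition $\alpha$ is, for exactly one $i$, a model of $p_i$ joined with a model of $s_i$. Weights multiply, so

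$$\phi_\alpha(\mathbf f)=\sum_i \phi_{p_i}(\mathbf f)\,\phi_{s_i}(\mathbf f).\tag{1}$$

Terminals take constant time. Hence one bottom-up pass finds $\phi_\alpha(\mathbf f)$ for all nodes $\alpha$ in linear time.

## 4 Computing the Expected SDP by Pruning

We use the constraint introduced by Oztok *et al.* [2016]. Call the right-most path of the vtree its *spine*.

**Definition 2.** *An SDD is* $\mathbf U$-constrained *if some spine node $v$ has exactly the variables $\mathbf Z\setminus\mathbf U$ under it. The SDD nodes normalized for $v$ are its* $\mathbf U$-nodes.

Let $S$ be both $\mathbf Y$-constrained and $\mathbf{XY}$-constrained, which is the hypothesis of Choi *et al.* [2017]. To *prune* a node is to replace it by $\bot$.

---

**Algorithm 1** $\mathrm{SDP}_{d,T}(\mathbf X\mid\mathbf Y,\mathbf e)$

1. Compute $\phi_\alpha(\mathbf e)$ and $\phi_\alpha(d\mathbf e)$ for every node $\alpha$ of $S$.
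2. Give each $\mathbf Y$-node and $\mathbf{XY}$-node $\alpha$ the *label* $[\phi_\alpha(d\mathbf e)\ge T\,\phi_\alpha(\mathbf e)]$.
3. For $c=0,1$, obtain $S_c$ from $S$ by pruning the nodes labeled $1-c$.
4. Return $\big(\phi_{S_0}(\mathbf e)+\phi_{S_1}(\mathbf e)\big)/\phi_S(\mathbf e)$.

---

To see why this works, give each complete instantiation $\mathbf z$ a *path*. It starts at the root, moves from each decomposition to the sub whose prime $\mathbf z$ satisfies, and stops at a terminal. Write $\mathbf x$ and $\mathbf y$ for the restrictions of $\mathbf z$ to $\mathbf X$ and $\mathbf Y$.

Each step along the path conditions on more of $\mathbf z$. The labels on the path are therefore the two decisions we want to compare.

**Lemma 1.** *If $\Pr(\mathbf z\mid\mathbf e)>0$, the path of $\mathbf z$ contains exactly one $\mathbf Y$-node and exactly one $\mathbf{XY}$-node. Their labels are $C(\mathbf y)$ and $C(\mathbf{xy})$.*

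Pruning these nodes does not touch the primes, so it can cut a path short but cannot redirect it.

**Lemma 2.** *Pruning a set $K$ of labeled nodes yields an SDD. Its models are the models of $S$ whose paths avoid $K$.*

Appendix A proves both lemmas. Together they say that an instantiation $\mathbf z$ with $\Pr(\mathbf z\mid\mathbf e)>0$ satisfies $S_c$ exactly when $C(\mathbf y)=C(\mathbf{xy})=c$. Since every model of $S_c$ is a model of $S$,

$$\frac{\phi_{S_c}(\mathbf e)}{\phi_S(\mathbf e)}=\sum_{\mathbf z\models S_c}\Pr(\mathbf z\mid\mathbf e)=\sum_{\mathbf{xy}}[C(\mathbf y)=C(\mathbf{xy})=c]\cdot\Pr(\mathbf{xy}\mid\mathbf e).$$

Adding the cases $c=0$ and $c=1$ proves the first half of the theorem.

**Proposition 1.** *On every $\mathbf Y$-constrained and $\mathbf{XY}$-constrained SDD $S$, Algorithm 1 returns $\mathrm{SDP}_{d,T}(\mathbf X\mid\mathbf Y,\mathbf e)$.*

Labeling and pruning take linear time. The remaining work is four counting passes over SDDs no larger than $S$. This proves the second half.

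**Proposition 2.** *Algorithm 1 takes time $O(|S|)$.*

## 5 The Original Algorithm and Shared Nodes

The algorithm of Choi *et al.* [2017] starts with the same counts as ours, and then fills a register $r$ bottom-up. In our terms, it uses three rules.

- At an $\mathbf{XY}$-node $\alpha$, it takes a $\mathbf Y$-node $\beta$ that is an ancestor of $\alpha$ (with $\beta=\alpha$ if $\mathbf X$ is empty). It sets $r(\alpha)=\phi_\alpha(\mathbf e)$ if their labels agree, and $r(\alpha)=0$ otherwise.
- At any other terminal, it sets $r(\alpha)=\phi_\alpha(\top)$.
- At any other decomposition, it sets $r(\alpha)=\sum_i r(p_i)\,r(s_i)$.

It returns $r(S)/\phi_S(\mathbf e)$. Following the original proof, we apply the first rule even when the $\mathbf{XY}$-node is a terminal.

That proof treats $\beta$ as unique. This can fail, as the device of Section 2.1 shows. Encode it using one parameter variable $P$ with $w(P)=1/4$, all other literal weights 1, and the vtree $(Y,(X,(D,P)))$:

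$$\begin{aligned}
S&=(Y\wedge\beta_1)\vee(\neg Y\wedge\beta_0),\\
\beta_1&=(X\wedge\alpha_1)\vee(\neg X\wedge\alpha_0), & \beta_0&=\top\wedge\alpha_0,\\
\alpha_1&\equiv D\wedge P, & \alpha_0&\equiv\neg D\wedge P.
\end{aligned}$$

With $T=0.4$ and no evidence, each subscript is the label of its node. Algorithm 1 finds $S_1\equiv Y\wedge X\wedge\alpha_1$ and $S_0\equiv\neg Y\wedge\alpha_0$, and returns $1/4+1/2=3/4$.

The node $\alpha_0$, however, has both $\beta_0$ and $\beta_1$ as ancestors. The original algorithm returns $1$ if it chooses $\beta_0$, and $1/4$ if it chooses $\beta_1$. Neither is correct.

When no such conflict occurs, the original algorithm counts the models of a single pruned circuit, and the same two lemmas apply (Appendix B).

**Proposition 3.** *Suppose that for each $\mathbf{XY}$-node $\alpha$ with $\phi_\alpha(\mathbf e)>0$, all $\mathbf Y$-nodes that are ancestors of $\alpha$ have the same label. This holds in particular if the ancestor is unique. Then the original algorithm returns $\mathrm{SDP}_{d,T}(\mathbf X\mid\mathbf Y,\mathbf e)$ in time $O(|S|)$.*

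## 6 Conclusion

In a constrained SDD, the path of an instantiation passes through one node for each of the two decisions being compared. Pruning by label isolates the instantiations on which these decisions agree, and the E-SDP is their normalized weight. This proves the linear-time theorem for all constrained SDDs, however their nodes are shared.

## A Soundness of Algorithm 1

Conditioning a decomposition on the values that $\mathbf z$ gives its left variables makes one prime true and the others false. What is left is the next node on the path of $\mathbf z$. Repeating this from the root, each node $\alpha$ on the path satisfies

$$\alpha\equiv S|\mathbf u,\tag{2}$$

where $\mathbf u$ is the part of $\mathbf z$ outside the variables of $\alpha$, and $S|\mathbf u$ is $S$ with these values substituted. In particular, $\mathbf z$ satisfies an SDD exactly when it satisfies the terminal that ends its path.

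**Lemma 1.** *If $\Pr(\mathbf z\mid\mathbf e)>0$, the path of $\mathbf z$ contains exactly one $\mathbf Y$-node and exactly one $\mathbf{XY}$-node. Their labels are $C(\mathbf y)$ and $C(\mathbf{xy})$.*

*Proof.* Since $\mathbf z\models S$, the path does not end in $\bot$. It therefore descends the whole spine, with one SDD node for each spine node. Let $\alpha$ be its $\mathbf U$-node, where $\mathbf U$ is $\mathbf Y$ or $\mathbf{XY}$. By (2), and since $\mathbf u$ conflicts with neither $d$ nor $\mathbf e$,

$$\phi_S(\mathbf{ue})=w(\mathbf u)\,\phi_\alpha(\mathbf e),\qquad \phi_S(d\mathbf{ue})=w(\mathbf u)\,\phi_\alpha(d\mathbf e).$$

The first quantity is at least $w(\mathbf z)>0$. Hence $\phi_\alpha(\mathbf e)>0$ and $\Pr(d\mid\mathbf{ue})=\phi_\alpha(d\mathbf e)/\phi_\alpha(\mathbf e)$. So the label of $\alpha$ is $C(\mathbf u)$. $\square$

**Lemma 2.** *Pruning a set $K$ of labeled nodes yields an SDD. Its models are the models of $S$ whose paths avoid $K$.*

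*Proof.* Labeled nodes are normalized for spine nodes, whereas primes and their descendants are not. So no prime changes, and the result is an SDD. If the path of $\mathbf z$ avoids $K$, it is unchanged, and so is the value of the circuit at $\mathbf z$. Otherwise the path now ends in $\bot$, and the value is false. $\square$

## B Soundness of the Original Algorithm

*Proof of Proposition 3.* Let $S'$ result from pruning the $\mathbf{XY}$-nodes whose label differs from that of their chosen ancestor. Compare $r$ with the counting pass for $\phi_{S'}(\mathbf e)$. They agree at the $\mathbf{XY}$-nodes by construction. They agree at the primes of decompositions higher on the spine, since those primes involve only features and $\mathbf e$ mentions none. Both give $\bot$ the value 0 and combine these values by (1). Hence $r(S)=\phi_{S'}(\mathbf e)$.

Now let $\Pr(\mathbf z\mid\mathbf e)>0$. By Lemma 1 and its proof, the $\mathbf{XY}$-node $\alpha$ on the path of $\mathbf z$ has label $C(\mathbf{xy})$, has $\phi_\alpha(\mathbf e)>0$, and has a $\mathbf Y$-node ancestor labeled $C(\mathbf y)$. By hypothesis, its chosen ancestor is also labeled $C(\mathbf y)$. By Lemma 2, $\mathbf z\models S'$ exactly when $C(\mathbf y)=C(\mathbf{xy})$. Thus $\phi_{S'}(\mathbf e)/\phi_S(\mathbf e)$ is the E-SDP.

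One top-down pass chooses all the ancestors, so the running time is linear. $\square$

## References

[Chavira and Darwiche, 2008] M. Chavira and A. Darwiche. On probabilistic inference by weighted model counting. *Artificial Intelligence*, 172(6–7):772–799, 2008.

[Chen *et al.*, 2015] S. Chen, A. Choi, and A. Darwiche. Value of information based on decision robustness. In *AAAI*, 2015.

[Choi and Van den Broeck, 2018] Y. Choi and G. Van den Broeck. On robust trimming of Bayesian network classifiers. In *IJCAI*, 2018. arXiv:1805.11243.

[Choi *et al.*, 2012] A. Choi, Y. Xue, and A. Darwiche. Same-decision probability: A confidence measure for threshold-based decisions. *International Journal of Approximate Reasoning*, 53(9):1415–1428, 2012.

[Choi *et al.*, 2017] Y. Choi, A. Darwiche, and G. Van den Broeck. Optimal feature selection for decision robustness in Bayesian networks. In *IJCAI*, 2017.

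[Choi *et al.*, 2022] Y. Choi, T. Friedman, and G. Van den Broeck. Solving marginal MAP exactly by probabilistic circuit transformations. In *AISTATS*, 2022. arXiv:2111.04833.

[Darwiche, 2011] A. Darwiche. SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*, pages 819–826, 2011.

[Kiesel *et al.*, 2022] R. Kiesel, P. Totis, and A. Kimmig. Efficient knowledge compilation beyond weighted model counting. arXiv:2205.07496, 2022.

[Oztok *et al.*, 2016] U. Oztok, A. Choi, and A. Darwiche. Solving $\mathrm{PP}^{\mathrm{PP}}$-complete problems using knowledge compilation. In *KR*, pages 94–103, 2016.

[Wang *et al.*, 2024] B. Wang, D. D. Mauá, G. Van den Broeck, and Y. Choi. A compositional atlas for algebraic circuits. In *NeurIPS*, 2024. arXiv:2412.05481.
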